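\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\textbf{Unbiased estimation in two-stage adaptive enrichment designs
with normal outcomes: a short proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
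An adaptive enrichment trial uses its interim data to choose which patients to
go on recruiting, and this choice biases the usual estimate of the treatment
effect. Li, Stallard, Glimm and Kimani recently gave a formula for the uniformly
minimum variance conditional unbiased estimator (UMVCUE) of the effect in the
selected population. It applies to two-stage trials with normal outcomes of
known variance, in which a population is selected when its stage 1 estimate
falls in an interval determined by the estimates in the unselected
subpopulations. We give a short proof of their theorem. The correction term in
the formula is a logarithmic derivative, so the bias is the integral of a
derivative and vanishes. Minimum variance, among all conditional unbiased
estimators based on the patient-level data, then follows from the uniqueness of
Laplace transforms. No post-selection density or truncated normal mean is
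calculated, and sufficiency is not used. Under the same assumptions, the argument
shows that the same correction gives the UMVCUE in each subpopulation of the
selected population.
\end{abstract}

\noindent\emph{Key words}: Adaptive enrichment design; Conditional unbiasedness;
Integration by parts; Point estimation; Subpopulation selection.

\section{Introduction}\label{sec:intro}

A treatment that helps one group of patients may do little for another. When the
candidate groups are known in advance, an adaptive enrichment design lets a trial
begin in all of them and continue, after an interim analysis, only in those that
look promising. The ENRICH trial in intracerebral haemorrhage
\citep{pradilla2024} is a recent example. Because the interim data serve both for
selection and for estimation, the pooled estimate of the treatment effect is in
general biased given the selection.

The standard remedy is the uniformly minimum variance conditional unbiased
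estimator (UMVCUE), introduced for treatment selection by \citet{cohen1989}. It
has been obtained for particular enrichment rules \citep{kimani2015,kimani2018},
for sample size recalculation with fixed interim thresholds
\citep{broberg2017}, and for multi-arm multi-stage trials with any specified
selection rule \citep{stallard2018}. Theorem 1 of \citet{li2026a} gives a single
closed formula for a class $\cD$ of enrichment rules, in two-stage trials with
normal outcomes of known variance. That theorem is our subject.

The proof of \citet{li2026a} follows the established route. It writes down the
joint density of the stage-wise estimates given the selection, finds a complete
sufficient statistic from the theory of exponential families, and invokes the
Rao--Blackwell and Lehmann--Scheff\'e theorems. It then finds the conditional
density of the stage 2 estimate given that statistic, and integrates to obtain
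its mean. Work on selective inference shortens parts of this route. Selection
always preserves an exponential family \citep{fithian2014,tian2018}. Moreover,
the statistic used for selection can be viewed as the pooled estimate plus
independent noise \citep[Appendix B]{rasines2020}, and \citet[Section 3.1]{ma2023}
carry out the Rao--Blackwell construction in such a model. With these shortcuts,
one still needs the theory of complete sufficient statistics, a conditional
distribution after selection, and the mean of that distribution.

We verify the formula directly instead. Let $X$ be the pooled estimate, $v^2$ its
nominal variance, and $h(x)$ the probability of the observed selection given
$X=x$ and the estimates in the unselected subpopulations. Then the formula reads
\[
  X-v^2\,h'(X)/h(X).
\]
Averaging over the selection event multiplies it by $h(X)$. This cancels the
denominator, and the bias becomes the integral of a derivative. Minimum variance
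follows by shifting the outcome means. The whole proof takes place in an ordinary
non-adaptive trial, and beyond elementary probability it quotes only the
uniqueness theorem for Laplace transforms.

The tools are classical. The noise representation is the one just cited. The
integration by parts is the identity of \citet{stein1981} and \citet{hudson1978},
which is known to produce unbiased estimators of natural parameters in the form
of logarithmic derivatives \citep[see][Section 1.5]{lehmann1998}. The Laplace
transform step is the idea behind the completeness theory of
\citet{lehmann1950}. Our contribution is to combine them into a proof that
bypasses the post-selection distribution theory.

\section{Problem Definition}\label{sec:problem}

\subsection{Setting and notation}\label{sec:notation}

We use the model and notation of \citet{li2026a}. There are $k$ disjoint
subpopulations $\cS_m$, $m\in\cK=\{1,\dots,k\}$, with known prevalences $p_m>0$
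summing to one. For $\cI\subseteq\cK$, put $\cS_\cI=\bigcup_{m\in\cI}\cS_m$,
$p_\cI=\sum_{m\in\cI}p_m$ and $\cI'=\cK\setminus\cI$.

The stage sizes $n_1,n_2>0$ are fixed. Stage 1 recruits $n_1p_m$ patients from
each $\cS_m$. A set $\cE\subseteq\cK$ is then selected. If it is empty the trial
stops; otherwise stage 2 recruits $n_2p_m/p_\cE$ patients from each $\cS_m$ with
$m\in\cE$. Each of these groups is divided equally between control ($a=0$) and
treatment ($a=1$). In every selected subpopulation, the stage 1 sample size is
$r_\cE=n_1p_\cE/n_2$ times the stage 2 sample size.

Outcomes are independent, with distribution $N(\mu_{ma},\sigma^2)$ in arm $a$ of
$\cS_m$. The variance $\sigma^2>0$ is known, and $\bmu=(\mu_{ma})\in\R^{2k}$ is
unknown. The treatment effects are $\Delta_m=\mu_{m1}-\mu_{m0}$ and
$\Delta_\cI=\sum_{m\in\cI}p_m\Delta_m/p_\cI$.

\subsection{Definition of the statistics}\label{sec:statistics}

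Let $X_{\cI,j}$ be the treatment mean minus the control mean among the stage $j$
patients of $\cS_\cI$. We abbreviate a subscript $\{m\}$ to $m$ and write
$\bX_{\cI,1}=(X_{m,1})_{m\in\cI}$. For non-empty $\cI\subseteq\cE$, the pooled
estimate and its nominal variance are
\[
  X_\cI=\frac{r_\cE X_{\cI,1}+X_{\cI,2}}{1+r_\cE},
  \qquad
  v_\cI^2=\frac{4\sigma^2}{n_1p_\cI+n_2p_\cI/p_\cE}.
\]
Let $T_{ma}$ be the sum of all outcomes in arm $a$ of $\cS_m$, and let
$\bT=(T_{ma})$. For a given $\cE$, each pooled estimate $X_\cI$ is a function of
$\bT$. So is $\bX_{\cE',1}$, because an unselected subpopulation has no stage 2
patients.

\subsection{Interim subpopulation selection rule}\label{sec:class}

A selection rule is a measurable map $D$ from $\R^k$ to the subsets of $\cK$. Fix
a non-empty $\cE$ whose selection event $Q=\{D(\bX_{\cK,1})=\cE\}$ has positive
probability. The rule belongs to the class $\cD$ if, for each such $\cE$,
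\begin{equation}\label{eq:class}
  Q=\{L<X_{\cE,1}<U\},
\end{equation}
where $L=L_D(\cE,\bX_{\cE',1})$ and $U=U_D(\cE,\bX_{\cE',1})$ are measurable
functions with values in $[-\infty,\infty]$. The interval may be empty for some
values of $\bX_{\cE',1}$. Making either inequality weak changes $Q$ only by a
null set.

An estimator is any measurable function $V$ of the patient-level outcomes on $Q$.
It is \emph{conditional unbiased} for $\Delta_\cI$ if
$\E_{\bmu}[V\mid Q]=\Delta_\cI$ for all $\bmu$. It is the \emph{UMVCUE} if it
also minimises $\Var_{\bmu}(V\mid Q)$ among such estimators for all $\bmu$.
Uniqueness is understood up to null sets.

\section{Methodology}\label{sec:method}

\subsection{Uniformly minimum variance conditional unbiased estimator}

Write $\phi$ and $\Phi$ for the standard normal density and distribution
function, with $\phi(\pm\infty)=0$. We use the uniqueness theorem for Laplace
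transforms in the following form: if $\nu$ is a finite signed Borel measure on
$\R^d$, and $\int e^{\bt\cdot\boldsymbol{z}}\,\nu(\mathrm{d}\boldsymbol{z})$
converges absolutely and equals zero for all $\bt\in\R^d$, then $\nu=0$. This is
the fact that a moment generating function determines its distribution
\citep[Sections 29--30]{billingsley1995}, applied to the positive and negative
parts of $\nu$.

\begin{theorem}[\citealp{li2026a}, Theorem 1]\label{thm:main}
In the setting of Section~\ref{sec:problem}, let $D\in\cD$. The unique UMVCUE of
$\Delta_\cE$ given $D(\bX_{\cK,1})=\cE$ is
\begin{equation}\label{eq:umvcue}
  \hat\Delta_\cE
  =X_\cE+v_\cE\sqrt{r_\cE}\;
  \frac{\phi\bigl[\frac{\sqrt{r_\cE}}{v_\cE}(U-X_\cE)\bigr]
       -\phi\bigl[\frac{\sqrt{r_\cE}}{v_\cE}(L-X_\cE)\bigr]}
       {\Phi\bigl[\frac{\sqrt{r_\cE}}{v_\cE}(U-X_\cE)\bigr]
       -\Phi\bigl[\frac{\sqrt{r_\cE}}{v_\cE}(L-X_\cE)\bigr]}.
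\end{equation}
\end{theorem}

\begin{proof}
We work in the non-adaptive trial that recruits stage 2 from $\cS_\cE$ whatever
happens in stage 1. This is allowed because the two trials produce the same data
on $Q$. Drop the subscript $\cE$ from $X_\cE$, $v_\cE$, $r_\cE$, $\Delta_\cE$ and
$\hat\Delta_\cE$.

\begin{enumerate}
\item \emph{Unbiasedness.} We have $X\sim N(\Delta,v^2)$,
$\Cov(X_{\cE,1},X)=v^2$ and $\Var(X_{\cE,1})=v^2+s^2$, where $s=v/\sqrt r$. Hence
$X_{\cE,1}-X$ is $N(0,s^2)$ and independent of $X$. The vector $\bX_{\cE',1}$
comes from other patients, so we may condition on it and treat $L$ and $U$ as
constants. If $L\ge U$ then $Q$ does not occur. Otherwise, the probability of $Q$
given $X=x$ is
\[
  h(x)=\Phi\Bigl(\frac{U-x}{s}\Bigr)-\Phi\Bigl(\frac{L-x}{s}\Bigr)>0,
\]
and \eqref{eq:umvcue} says that $\hat\Delta=X-v^2h'(X)/h(X)$. The density $f$ of
$X$ satisfies $(x-\Delta)f=-v^2f'$. Therefore
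\begin{equation}\label{eq:parts}
  \E_{\bmu}\bigl[(\hat\Delta-\Delta)\ind_Q\bigm|\bX_{\cE',1}\bigr]
  =\int_{\R}\bigl\{(x-\Delta)h-v^2h'\bigr\}f\dif x
  =-v^2\int_{\R}(hf)'\dif x=0 .
\end{equation}
Since $h\le1$ and $|h'|\le1/s$, the same conditional expectation with
$|\hat\Delta-\Delta|$ in place of $\hat\Delta-\Delta$ is at most $v+v^2/s$. We
may thus average over $\bX_{\cE',1}$, which gives
$\E_{\bmu}[\hat\Delta\mid Q]=\Delta$.

\item \emph{Minimum variance.} Let $V$ be any conditional unbiased estimator of
$\Delta$, and put $H=(V-\hat\Delta)\ind_Q$. By step 1, $H$ has mean zero at every
parameter value. Shifting $\bmu$ to $\bmu+\sigma^2\bt$ multiplies the normal
density of the outcomes by a positive constant times $e^{\bt\cdot\bT}$, so
\[
  \E_{\bmu}\bigl[He^{\bt\cdot\bT}\bigr]=0\qquad\text{for all }\bt\in\R^{2k},
\]
with absolute convergence. By uniqueness of Laplace transforms,
$\E_{\bmu}[H\ind_{\{\bT\in B\}}]=0$ for every Borel set $B$. As $\hat\Delta$ is a
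function of $\bT$, this says that $\E_{\bmu}[V\mid\bT,Q]=\hat\Delta$. The law of
total variance now gives
\begin{equation}\label{eq:variance}
  \Var_{\bmu}(V\mid Q)
  =\Var_{\bmu}(\hat\Delta\mid Q)+\E_{\bmu}\bigl[(V-\hat\Delta)^2\bigm|Q\bigr].
\end{equation}
Taking $V=X_{\cE,2}$, which is independent of $Q$, shows that
$\Var_{\bmu}(\hat\Delta\mid Q)$ is finite. So every $V$ has strictly larger
conditional variance than $\hat\Delta$, unless $V=\hat\Delta$ almost surely on
$Q$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Estimation within the selected population}

Theorem 2 and Corollary 3 of \citet{li2026a} extend the formula to a part
$\cS_\cI$ of the selected population. The proof above covers this extension, with
one qualification on the competing estimators that is absent from their
statement. Section~\ref{sec:example} shows that the qualification cannot be
dropped.

\begin{theorem}[Extension of Theorem~\ref{thm:main}]\label{thm:general}
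In the setting of Section~\ref{sec:problem}, let $D$ be any selection rule and
let $\varnothing\ne\cI\subseteq\cE$. Suppose that $Q=\{L<X_{\cI,1}<U\}$, where
$L$ and $U$ are measurable functions of $\bX_{\cI',1}$. Define $\tilde\Delta_\cI$
by \eqref{eq:umvcue}, using these thresholds and replacing $X_\cE,v_\cE$ by
$X_\cI,v_\cI$. Then $\tilde\Delta_\cI$ is the unique UMVCUE of $\Delta_\cI$ among
estimators that use no stage 2 outcome from outside $\cS_\cI$.
\end{theorem}

\begin{proof}
Delete the stage 2 patients outside $\cS_\cI$ from the non-adaptive trial. What
remains is a non-adaptive trial of the same kind, whose second stage recruits
$n_2p_\cI/p_\cE$ patients from $\cS_\cI$ and whose sample size ratio is still
$r_\cE$. In that trial $Q$ has the form \eqref{eq:class} with $\cI$ in place of
$\cE$. Steps 1 and 2 use nothing else.
\end{proof}

For rules in $\cD$, the best estimator based on all the data has a simpler form.
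Every part of the selected population receives the same correction.

\begin{corollary}\label{cor:subgroup}
Under the assumptions of Theorem~\ref{thm:main}, let
$\varnothing\ne\cI\subseteq\cE$. The unique UMVCUE of $\Delta_\cI$ given
$D(\bX_{\cK,1})=\cE$ is
\[
  \hat\Delta_\cI=X_\cI+(\hat\Delta_\cE-X_\cE).
\]
\end{corollary}

\begin{proof}
In the non-adaptive trial,
$\Cov(X_\cI,X_{\cE,1})=v_\cE^2=\Cov(X_\cE,X_{\cE,1})$. The normal variable
$X_\cI-X_\cE$ is therefore independent of $(X_{\cE,1},\bX_{\cE',1})$, and hence of
$Q$. Its mean is $\Delta_\cI-\Delta_\cE$. By Theorem~\ref{thm:main},
$\hat\Delta_\cI$ is conditional unbiased for $\Delta_\cI$ and has finite
conditional variance. It is a function of $\bT$, so step 2 gives
\eqref{eq:variance} with $\hat\Delta_\cI$ in place of $\hat\Delta$, for every
conditional unbiased estimator $V$ of $\Delta_\cI$.
\end{proof}

\section{Worked Example}\label{sec:example}

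Consider the illustration in Section 5 of \citet{li2026a}, whose design and data
come from \citet{li2026b}. It has $k=2$, $p_1=p_2=1/2$, $n_1=200$, $n_2=100$ and
$\sigma=0.36$. Both subpopulations continue on the event
$Q=\{X_{\cK,1}>0.025\}$. The stage 1 estimates are $x_{1,1}=0.113$ and
$x_{2,1}=0.013$, so $Q$ occurs. The pooled estimates are in the first row of
Table~\ref{tab:example}.

Theorem~\ref{thm:main}, with $L=0.025$ and $U=\infty$, gives the correction
$-0.015$. By Corollary~\ref{cor:subgroup} it applies to each subpopulation as
well. Theorem~\ref{thm:general}, with $\cI=\{1\}$, $L=0.05-X_{2,1}$ and
$U=\infty$, and symmetrically with $\cI=\{2\}$, gives the subpopulation estimates
reported by \citet{li2026a}.

\begin{table}[htbp]
\centering
\begin{tabular}{lccc}
\hline
Estimator & $\Delta_\cK$ & $\Delta_1$ & $\Delta_2$\\
\hline
Pooled estimate & $0.057$ & $0.127$ & $-0.013$\\
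Theorem~\ref{thm:general} & $0.042$ & $0.124$ & $-0.031$\\
UMVCUE from all the data (Corollary~\ref{cor:subgroup}) & $0.042$ & $0.112$ & $-0.028$\\
\hline
\end{tabular}
\caption{Estimates when both subpopulations continue to stage 2.}
\label{tab:example}
\end{table}

The estimators $\tilde\Delta_1$ and $\hat\Delta_1$ are continuous functions of
the outcomes, and they differ at a point of the open set $Q$. They therefore
differ with positive probability given $Q$. By the uniqueness in
Corollary~\ref{cor:subgroup}, $\tilde\Delta_1$ is not the UMVCUE among all
estimators. Thus the restriction in Theorem~\ref{thm:general} is needed. This has
no bearing on Theorem~\ref{thm:main}, where no stage 2 outcome is left out.

\section{Discussion}\label{sec:discussion}

The main saving is in step 1. The single line \eqref{eq:parts} replaces the
factorisation of the post-selection density, two changes of variables, a
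marginalisation, a ratio of densities and a truncated normal integral. Step 2 is
the classical optimality argument, written out in full. It is short because the
indicator of selection is absorbed into $H$, so that only the likelihood of
independent normal outcomes appears.

The two steps are also separate from each other. A Rao--Blackwell proof, even
with the shortcuts described in Section~\ref{sec:intro}, must find a sufficient
statistic and then the distribution of an initial estimator given that statistic
and the selection. Here step 1 involves just two independent normal variables,
and step 2 needs only that the estimator is a function of the outcome totals. The
control means and the differences between the selected subpopulations therefore
need no separate treatment. The Rao--Blackwell representation
$\hat\Delta_\cE=\E_{\bmu}[X_{\cE,2}\mid\bT,Q]$ comes out of step 2 as a
consequence.

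Like the original theorem, the results assume normal outcomes with known
variance. We make no claim about estimators in which $\sigma^2$ is replaced by an
estimate.

\begin{thebibliography}{99}

\bibitem[Billingsley(1995)]{billingsley1995}
Billingsley, P. (1995). \emph{Probability and Measure}, 3rd edition. Wiley, New
York.

\bibitem[Broberg and Miller(2017)]{broberg2017}
Broberg, P. and Miller, F. (2017). Conditional estimation in two-stage adaptive
designs. \emph{Biometrics}, 73, 895--904.

\bibitem[Cohen and Sackrowitz(1989)]{cohen1989}
Cohen, A. and Sackrowitz, H.~B. (1989). Two stage conditionally unbiased
estimators of the selected mean. \emph{Statistics \& Probability Letters}, 8,
273--278.

\bibitem[Fithian et~al.(2014)]{fithian2014}
Fithian, W., Sun, D.~L., and Taylor, J. (2014). Optimal inference after model
selection. arXiv:1410.2597.

\bibitem[Hudson(1978)]{hudson1978}
Hudson, H.~M. (1978). A natural identity for exponential families with
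applications in multiparameter estimation. \emph{Annals of Statistics}, 6,
473--484.

\bibitem[Kimani et~al.(2015)]{kimani2015}
Kimani, P.~K., Todd, S., and Stallard, N. (2015). Estimation after subpopulation
selection in adaptive seamless trials. \emph{Statistics in Medicine}, 34,
2581--2601.

\bibitem[Kimani et~al.(2018)]{kimani2018}
Kimani, P.~K., Todd, S., Renfro, L.~A., and Stallard, N. (2018). Point estimation
following two-stage adaptive threshold enrichment clinical trials.
\emph{Statistics in Medicine}, 37, 3179--3196.

\bibitem[Lehmann and Casella(1998)]{lehmann1998}
Lehmann, E.~L. and Casella, G. (1998). \emph{Theory of Point Estimation}, 2nd
edition. Springer, New York.

\bibitem[Lehmann and Scheff\'e(1950)]{lehmann1950}
Lehmann, E.~L. and Scheff\'e, H. (1950). Completeness, similar regions, and
unbiased estimation: Part I. \emph{Sankhy\=a}, 10, 305--340.

\bibitem[Li et~al.(2026a)]{li2026a}
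Li, E., Stallard, N., Glimm, E., and Kimani, P.~K. (2026a). Unbiased estimation
in two-stage adaptive enrichment designs. arXiv:2605.06590.

\bibitem[Li et~al.(2026b)]{li2026b}
Li, E., Stallard, N., Glimm, E., Magirr, D., and Kimani, P.~K. (2026b).
Confidence intervals for two-stage adaptive designs with subpopulation selection.
arXiv:2603.13583.

\bibitem[Ma et~al.(2023)]{ma2023}
Ma, X., Wang, J., and Wu, C. (2023). Breaking the winner's curse in Mendelian
randomization: Rerandomized inverse variance weighted estimator.
arXiv:2302.10470.

\bibitem[Pradilla et~al.(2024)]{pradilla2024}
Pradilla, G. et~al. (2024). Trial of early minimally invasive removal of
intracerebral hemorrhage. \emph{New England Journal of Medicine}, 390,
1277--1289.

\bibitem[Rasines and Young(2020)]{rasines2020}
Rasines, D.~G. and Young, G.~A. (2020). Bayesian selective inference:
Non-informative priors. arXiv:2008.04584.

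\bibitem[Stallard and Kimani(2018)]{stallard2018}
Stallard, N. and Kimani, P.~K. (2018). Uniformly minimum variance conditionally
unbiased estimation in multi-arm multi-stage clinical trials. \emph{Biometrika},
105, 495--501.

\bibitem[Stein(1981)]{stein1981}
Stein, C.~M. (1981). Estimation of the mean of a multivariate normal
distribution. \emph{Annals of Statistics}, 9, 1135--1151.

\bibitem[Tian and Taylor(2018)]{tian2018}
Tian, X. and Taylor, J. (2018). Selective inference with a randomized response.
\emph{Annals of Statistics}, 46, 679--710.

\end{thebibliography}

\end{document}
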